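# A short proof of the convergence theorem for the asymptotic simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic simplex method of Filar, Altman and Avrachenkov solves linear programs whose data depend linearly on a small parameter. Their main theorem states that, from a feasible starting basis, the method reaches in finitely many steps a basis that is optimal for all small positive values of the parameter. It also gives the optimal solution as a power series with recursively generated coefficients. The hypotheses are that the perturbed program is non-degenerate and that the unperturbed feasible region is non-empty and bounded. We give a short self-contained proof. The recursions, previously derived from a resolvent identity or from spectral projections, are obtained by cutting a Laurent series in two. The rest follows from Cramer's rule and the signs of leading coefficients.

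**Key words.** asymptotic simplex method, singular perturbations, Laurent series, matrix pencils

**AMS subject classifications.** 90C05, 90C31, 15A22

**Abbreviated title.** Convergence of the asymptotic simplex method

## 1 Introduction

We consider the family of linear programs

$$\min_x\{c(\varepsilon)x\} \tag{1}$$

subject to

$$A(\varepsilon)x=b(\varepsilon),\quad x\ge 0, \tag{2}$$

where $A(\varepsilon)=A^{(0)}+\varepsilon A^{(1)}$ is a real $m\times n$ matrix, $b(\varepsilon)=b^{(0)}+\varepsilon b^{(1)}$ and $c(\varepsilon)=c^{(0)}+\varepsilon c^{(1)}$. The columns of $A$ are denoted by $a_j$, and $A_B$ is the submatrix formed by the columns with indices in $B$. The aim is to find one basis that serves for all small $\varepsilon>0$.

**Definition 1** *A set $B$ of $m$ column indices is* a-optimal *if there is $\bar\varepsilon>0$ such that, for every $\varepsilon\in(0,\bar\varepsilon]$, the matrix $A_B(\varepsilon)$ is invertible and the basic solution given by $x_B(\varepsilon)=A_B^{-1}(\varepsilon)b(\varepsilon)$ is optimal for (1), (2).*

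No condition is placed on the rank of $A^{(0)}$, so the basis inverses may have poles at $\varepsilon=0$. Filar, Altman and Avrachenkov [5] introduced a simplex method that stores only two Laurent coefficients of the basis inverse and decides every sign from a truncated expansion. Their Theorem 1 says that the method finds an a-optimal basis in finitely many steps, and it gives a recursive power series for the solution. It requires a feasible starting basis, non-degeneracy and boundedness of the unperturbed feasible region $M_0$. (Statement numbers refer to the preprint version of [5].)

The proof in [5] selects a point of $M_0$, so non-emptiness is tacitly part of the boundedness hypothesis. We state it explicitly, because the theorem fails without it.

**Example 1** Take the constraints $\varepsilon x_1=1$, $x_1\ge0$. The region $M_0$ is empty, hence bounded, and the program is non-degenerate. Its only solution, $x_1=1/\varepsilon$, is not a power series.

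The use of the simplex method over the ordered field of rational functions is due to Jeroslow [7]; see [8] for a more recent account. Lamond [10, 11] and Huang [6] worked with expansions of the basis inverse, and the monograph [3] treats the wider subject. The method of [5] rests on Langenhop's theorem [12] that two Laurent coefficients of the inverse of a pencil generate all the others (see also [14]).

The proof of that theorem in [5] follows Schweitzer [13]. It takes regular parts of a two-variable resolvent identity several times, obtains closed forms for the regular and singular parts of the inverse, and expands these again. Albrecht, Howlett and Pearce [1] obtain the same formulae on Banach spaces, together with a pair of spectral projections. Albrecht, Howlett and Verma [2, Section 6] use these projections to derive recursions for chains of vectors, which are the closest results we know to our Lemma 1. Besides Langenhop's theorem, the proof in [5] uses a compactness argument, a lemma on quotients of analytic functions and a quoted lemma of Lamond and Huang.

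The proof below needs one lemma. If the series $z$ solves $A_Bz=v$ and is cut at a degree beyond those present in $v$, then its tail solves the same system with a single monomial on the right. Multiplying by $A_B^{-1}$ and reading one coefficient gives the recursion. This covers the basis inverse and the optimal solution at once, without resolvent identities, projections or canonical forms. Cutting a series in this way is a familiar device for generating functions, although we have not seen it used to prove Langenhop's formulae.

The remaining ideas are not new, but they are proved here in a few lines. The recession direction in part (a) of the proof is that of [5, Lemma 2], with a leading coefficient in place of a convergent subsequence. The degree count in part (b) is that of Lamond and Huang.

## 2 The revised simplex method

From now on $\varepsilon$ is an indeterminate, unless a range of values is specified. For a rational function $f$ (scalar, vector or matrix), $f^{(i)}$ is the coefficient of $\varepsilon^i$ in its Laurent expansion at $0$. For $f\neq0$, the *order* $\operatorname{ord}f$ is the least $i$ with $f^{(i)}\ne0$, and this coefficient is the *leading* one. Orders of scalar functions add under multiplication. A quotient is expanded by long division once the leading term of the divisor is known.

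For scalar $f$, write $f\succ0$ if the leading coefficient is positive, or equivalently if $f(\varepsilon)>0$ for all small $\varepsilon>0$. This makes the rational functions an ordered field. Inequalities between vectors are entrywise, and a rational vector $z$ is *feasible* if $Az=b$ and $z\succeq0$.

A *basis* is a set $B$ of $m$ indices with $\det A_B\not\equiv0$. Put

$$U=A_B^{-1},\qquad x_B=Ub,\qquad r_j=c_BUa_j-c_j\quad (j\notin B).$$

The rows of $U$ are indexed by $B$. The *basic solution* $x$ is $x_B$ completed by zeros, and $B$ is feasible if $x$ is. We recall the two standard facts behind the simplex method [4].

(i) *Optimality.* If $Az=b$, then $cz=cx-\sum_{j\notin B}r_jz_j$. Suppose that $B$ is feasible and all $r_j\preceq0$. The finitely many inequalities $\det A_B\neq0$, $x_B\ge0$, $r_j\le0$ then hold on a common interval $(0,\bar\varepsilon]$, so $B$ is a-optimal.

(ii) *Pivoting.* Let $B$ be feasible, $k\notin B$ and $y=Ua_k$. Let $x[\theta]$ be the vector equal to $x_B-\theta y$ on $B$, to $\theta$ at $k$ and to $0$ elsewhere. Then

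$$Ax[\theta]=b,\qquad cx[\theta]=cx-\theta r_k .$$

If $p$ minimizes $\Delta_l=x_l/y_l$ over the indices with $y_l\succ0$, then $B'=(B\setminus\{p\})\cup\{k\}$ is a feasible basis with basic solution $x[\Delta_p]$. The rows of its inverse are

$$U'_k=U_p/y_p,\qquad U'_l=U_l-y_lU'_k\quad (l\in B\setminus\{p\}). \tag{3}$$

## 3 Asymptotic simplex method

The hypotheses are those of [5].

**Assumption 1** *The region $M_0=\{x\in\mathbb R^n: A^{(0)}x=b^{(0)},\ x\ge0\}$ is non-empty and bounded.*

**Assumption 2** *Every feasible basis is non-degenerate, that is, $x_l\succ0$ for all $l\in B$.*

For a basis $B$, let $s\ge0$ be the order of the pole of $U$ at $0$, and set

$$D=-U^{(0)}A_B^{(1)},\qquad F=-U^{(-1)}A_B^{(0)}.$$

These matrices are called $D_2$ and $F_2$ in [5]. Lemma 1 of the Appendix, with $v=I$, gives Langenhop's formulae

$$U^{(i)}=DU^{(i-1)}\quad(i\ge1),\qquad U^{(i-1)}=FU^{(i)}\quad(i\le-1). \tag{4}$$

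Thus $U^{(0)}$ and $U^{(-1)}$ generate every coefficient of $U$. They also give $s$, since the sequence $U^{(-1)},U^{(-2)},\dots$ stays zero after its first zero term.

We now restate the algorithm of [5], with its pivoting rules and truncation points. (Misprinted indices in formula (11) and Step 4b of that paper are corrected.)

**The asymptotic simplex method:** Start from a feasible basis $B$.

**Step 1:** Compute $U^{(0)}$ and $U^{(-1)}$. At the first iteration this can be done by Cramer's rule and long division, and afterwards it is done by (3). Generate other coefficients by (4) as they are needed.

**Step 2:** For $i=-s,\dots,m+1$ in turn, compute $r_j^{(i)}$ for those $j\notin B$ whose earlier coefficients are all zero. As soon as one of these numbers is positive, let $k$ be an index giving the largest of them, and go to Step 3. If this never happens, stop.

**Step 3:** With $y=Ua_k$, let $P$ be the set of $l\in B$ for which the list $y_l^{(-s)},\dots,y_l^{(m)}$ has a non-zero member and the first such member is positive.

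**Step 4:** Among the ratios $\Delta_l=x_l/y_l$, $l\in P$, keep those of the largest order $\nu$. Of these, choose $\Delta_p$ so that $(\Delta_p^{(\nu)},\dots,\Delta_p^{(\nu+2m+1)})$ is lexicographically smallest.

**Step 5:** Replace $p$ by $k$ in $B$ and return to Step 1.

In the theorem, $\|\cdot\|$ is any operator norm and $1/0=\infty$.

**Theorem 1 (Filar, Altman, Avrachenkov)** *Under Assumptions 1 and 2, the asymptotic simplex method, started from any feasible basis, stops after finitely many operations at an a-optimal basis $B^*$. Let $U$ and $D$ correspond to $B^*$, and let $\bar\varepsilon$ be any number as in Definition 1 for $B^*$. Then*

$$x_{B^*}(\varepsilon)=x_{B^*}^{(0)}+\varepsilon x_{B^*}^{(1)}+\varepsilon^2x_{B^*}^{(2)}+\dots,\qquad 0<\varepsilon<\min\{\bar\varepsilon,1/\|D\|\}, \tag{5}$$

*where*

$$x_{B^*}^{(0)}=U^{(0)}b^{(0)}+U^{(-1)}b^{(1)},\qquad x_{B^*}^{(1)}=U^{(1)}b^{(0)}+U^{(0)}b^{(1)},\qquad x_{B^*}^{(i)}=Dx_{B^*}^{(i-1)}\quad(i\ge2). \tag{6}$$

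PROOF: (a) *A feasible vector has no pole at $0$.* Suppose that $z$ is feasible and has negative order, and let $w\neq 0$ be its leading coefficient. Each non-zero entry of $w$ is the leading coefficient of an entry of $z$, so $w\ge0$. The term of degree $\operatorname{ord}z$ in $Az=b$ gives $A^{(0)}w=0$. Hence $M_0$ contains a ray in the direction $w$, contrary to Assumption 1.

It follows that in (ii) some $y_l\succ0$. Otherwise $x[1/\varepsilon]$ would be a feasible vector with a pole.

(b) *The truncated tests are exact.* If $g$ and $h$ are non-zero polynomials, then

$$\operatorname{ord}(g/h)\le\operatorname{ord}g\le\deg g. \tag{7}$$

Let $B$ be the current feasible basis and $\delta=\det A_B$. By Cramer's rule, $\delta$, $X_l=\delta x_l$, $Y_l=\delta y_l$ and the entries of $\delta Ua_j$ are polynomials of degree at most $m$. So $\delta r_j$ is a polynomial of degree at most $m+1$. By (7), a non-zero $r_j$ has order between $-s$ and $m+1$, and a non-zero $y_l$ has order between $-s$ and $m$. Therefore Step 2 selects $k$ with $r_k\succ0$ if there is one, and stops otherwise. Step 3 finds $P=\{l:y_l\succ0\}$, which is non-empty by (a).

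The ratios in Step 4 are positive by Assumption 2, so a larger order means a smaller ratio. If two different ratios $\Delta_l,\Delta_p$ have the same order $\nu$, then (7) shows that

$$\frac{\Delta_l-\Delta_p}{\Delta_p}=\frac{X_lY_p-X_pY_l}{X_pY_l}$$

has order at most $2m$. Their expansions thus differ at some index at most $\nu+2m$, and Step 4 selects a smallest ratio.

(c) *Termination.* Each iteration is finite, since the coefficients it needs come from finitely many $U^{(i)}$ by multiplication and long division. By (b), it either stops or performs the pivot (ii). The pivot preserves feasibility and lowers $cx$ by $\Delta_pr_k\succ0$, so no basis occurs twice. The method therefore stops, and by (i) the last basis $B^*$ is a-optimal.

(d) *The series.* By (a), $x_{B^*}=Ub$ has no pole. The first two formulae in (6) are the coefficients of $1$ and $\varepsilon$ in this product, and the third is Lemma 1 with $v=b$. The recursion amounts to the identity of rational functions

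$$(I-\varepsilon D)\bigl(x_{B^*}-x_{B^*}^{(0)}\bigr)=\varepsilon x_{B^*}^{(1)}, \tag{8}$$

which can be evaluated at every $\varepsilon\in(0,\bar\varepsilon]$. When $\varepsilon\|D\|<1$, multiplying (8) by $\sum_{i\ge0}(\varepsilon D)^i$ gives (5). □

Identity (8) also yields the updating formula of [5, Corollary 1], without the restriction $\varepsilon<1/\|D\|$ imposed there.

**Corollary 1** *In the setting of Theorem 1, for every $\varepsilon\in(0,\bar\varepsilon]$,*

$$x_{B^*}(\varepsilon)=x_{B^*}^{(0)}+\varepsilon[I-\varepsilon D]^{-1}x_{B^*}^{(1)} .$$

PROOF: We need only show that $I-\varepsilon D$ is invertible. By (4), the coefficient of $\varepsilon$ in $A_{B^*}U=I$ reads $(A_{B^*}^{(0)}D+A_{B^*}^{(1)})U^{(0)}=0$. If $w=\varepsilon Dw$, then $w$ lies in the range of $U^{(0)}$. Hence $A_{B^*}(\varepsilon)w=\varepsilon(A_{B^*}^{(0)}D+A_{B^*}^{(1)})w=0$, and $w=0$. □

## 4 Generalizations

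Assumption 1 was used only to exclude a non-zero $w\ge0$ with $A^{(0)}w=0$. Theorem 1 and Corollary 1 therefore remain true, even when $M_0$ is empty, if Assumption 1 is replaced by the absence of such a vector.

The argument also covers the extension outlined in [5, Section 4], in which $A$, $b$ and $c$ are polynomials of degree at most $d\geq1$. Let $A_Bz=v$ with $v^{(j)}=0$ for all $j\ge i$, and let $t$ be the sum of the terms of $z$ of degree at least $i$. The part of $A_Bz=v$ of degree at least $i$ is now

$$A_Bt+\sum_{q=1}^{d}\sum_{j=0}^{d-q}\varepsilon^{i+j}A_B^{(q+j)}z^{(i-q)}=0 .$$

Multiplying by $U$ and reading the coefficient of $\varepsilon^i$, we obtain

$$z^{(i)}=-\sum_{q=1}^{d}\Bigl(\sum_{j=0}^{d-q}U^{(-j)}A_B^{(q+j)}\Bigr)z^{(i-q)} . \tag{9}$$

For $v=I$ and $i\ge1$, this is the formula of Korolyuk and Turbin [9] quoted in [5].

Let Step 1 store $U^{(0)}$ and the whole singular part of $U$, whose pole has order at most $\deg\det A_B\le md$, and let it use (9) in place of (4). Replace the bounds $m+1$, $m$ and $2m+1$ in Steps 2–4 by $(m+1)d$, $md$ and $2md$. Parts (a)–(c) of the proof then apply with all degree bounds multiplied by $d$. Under Assumptions 1 and 2, the method again passes from any feasible basis to an a-optimal one in finitely many operations. The solution is a power series near $0$, whose coefficients satisfy (9) for $i>d$.

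## Appendix

The following lemma is the only auxiliary result used above. Its case $v=I$ is due to Langenhop [12].

**Lemma 1** *Let $G=G^{(0)}+\varepsilon G^{(1)}$ be a square matrix with $\det G\not\equiv0$, and let $U=G^{-1}$. Let $v$ be a polynomial vector or matrix, and put $z=Uv$. Then*

$$z^{(i)}=-U^{(0)}G^{(1)}z^{(i-1)}\quad(i>\deg v),\qquad z^{(i-1)}=-U^{(-1)}G^{(0)}z^{(i)}\quad(i<0).$$

PROOF: Write $z=h+t$, where $h$ collects the terms of degree less than $i$ and $t$ collects the others.

If $i>\deg v$, the part of $Gz=v$ of degree at least $i$ reads $Gt+\varepsilon^iG^{(1)}z^{(i-1)}=0$. Thus $t=-\varepsilon^iUG^{(1)}z^{(i-1)}$, and the coefficient of $\varepsilon^i$ gives the first formula.

If $i<0$, the part of $Gz=v$ of degree at most $i$ reads $Gh+\varepsilon^iG^{(0)}z^{(i)}=0$. Thus $h=-\varepsilon^iUG^{(0)}z^{(i)}$, and the coefficient of $\varepsilon^{i-1}$ gives the second. □
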